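\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bd}{\bm{d}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bl}{\bm{\ell}}
\newcommand{\ba}{\bm{\alpha}}
\newcommand{\eps}{\varepsilon}

\title{Closed-Loop Control of Multiclass Fluid Queueing Networks:\\ Decision Trees of Near-Linear Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove closed-loop guarantees for decision tree policies in multiclass fluid queueing networks (MFQNETs) with deterministic routing, positive holding costs and load below one. Every such network with $n$ classes has a classification tree of depth $O(n\log(n/\eps))$ whose cost is at most $1+\eps$ times the optimum from every state. Each split compares two queues, and the depth bound does not depend on the rates, the costs or the load. With general hyperplane splits and leaves that are linear in the normalized state, it suffices to have depth linear in the number of servers, polynomial in $1/\eps$ and polylogarithmic in a condition number of the network. Linear depth is necessary in the worst case for a small constant $\eps$. Both trees, used without modification, stabilize the underlying Markovian network and are within a factor $1+\eps$ of the optimal fluid cost under fluid scaling. Their labels are time-averaged controls. In contrast, a classifier that predicts the optimal control with 100\% accuracy can cost $\Omega(n^2)$ times the optimum when executed with an arbitrarily small time step.
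\end{abstract}

\section{Introduction}

Multiclass fluid queueing networks (MFQNETs) are deterministic models of systems in which several classes of jobs compete for servers. They are used to establish the stability of stochastic networks \citep{dai} and to design policies for them. For a given initial state, an optimal control has finitely many pieces \citep{pullan}. It can be computed by a simplex method \citep{weiss} or approximated by time discretization \citep{fs}. A controller, however, needs an action for every state, and explicit optimal feedback is known only for special networks \citep{abr}.

Fluid solutions are usually carried over to stochastic networks by tracking or discrete-review policies \citep{bauerle00,maglaras}. These are asymptotically optimal, but they keep a plan in memory. The stationary policies of \citet{meyn} instead use the gradient of a perturbed value function. \citet{xz} study scheduling with limited information about the queues, with throughput as the objective.

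Recently, \citet{bk} proposed to learn the feedback. They solve the fluid problem from many states, label each state with its optimal control, and fit a classification tree with hyperplane splits. Their trees reach 100\% test accuracy on selected faces of the state space in networks with up to 99 classes, and trees with sparse splits come close. Their theory concerns whether a tree can represent an optimal policy. It leaves open whether an accurate tree performs well when it drives the network, how deep the tree must be, whether sparse splits suffice, and whether the tree can be used in the stochastic network.

Related questions have been studied in other fields. Discontinuous feedback can be sensitive to small errors \citep{ls}. Imitation errors can compound exponentially \citep{spj}, which predicting sequences of actions prevents when the dynamics are incrementally stable \citep{zhang}. Search trees approximate model predictive controllers, with a resolution that depends on the problem data \citep{jg}. Static integer programs have linear decision trees of depth polynomial in the dimension and the encoding length \citep{guyard}. These results do not address the main difficulty in queueing networks. At load $\rho$, wasting a fraction $1-\rho$ of the capacity of a bottleneck destroys stability. One might therefore expect the required resolution to become finer as $\rho\to1$.

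In this paper, we show that it does not. We assume deterministic routing, positive holding costs and $\rho<1$ throughout. Our results are the following.
\begin{enumerate}
\item For every MFQNET with $n$ classes, we construct one classification tree for the whole state space whose closed-loop cost is at most $1+\eps$ times the optimum. It has depth $O(n\log(n/\eps))$, compares two queues at each split, and tolerates relative measurement errors of order $\eps^4/n^5$. None of these bounds depends on the rates, the costs or the load (Theorem~\ref{th:main}). The result also holds for robust MFQNETs with worst-case load below one.
\item We show that the optimal control is an unsafe label. In a feedforward network with load close to one, every policy that is correct almost everywhere on a certain face can lose a factor $(n-1)^2/8$, however small the time step of its execution (Theorem~\ref{th:bad}).
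\item We show that with linear leaves the depth is governed by the number $m$ of servers. Depth $m((1+\log\kappa)/\eps)^{O(1)}$ suffices, where $\kappa$ is polynomial in $n$, $1/(1-\rho)$ and the spread of the service rates and costs (Theorem~\ref{th:servers}). For a small constant $\eps$, some networks with $n=m$ need depth $\Omega(m)$ (Theorem~\ref{th:lower}).
\item With Poisson arrivals and exponential services, both trees stabilize the stochastic network and keep their guarantee under fluid scaling (Corollary~\ref{co:stoch}). No review periods or added safety stocks are needed.
\end{enumerate}
To our knowledge, Theorem~\ref{th:main} is the first bound on the size of a near-optimal stationary policy for general MFQNETs that depends only on $n$ and $\eps$. Our proofs do not use the piecewise constant structure of optimal policies.

Section~\ref{sec:back} defines the problem and tree policies. Section~\ref{sec:main} proves a local condition for near-optimality and develops the algorithm, the counterexample and the extensions. Section~\ref{sec:servers} relates depth to the number of servers. Section~\ref{sec:concl} concludes.

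\paragraph{Notational conventions}
Vectors and matrices are in boldface, and inequalities between vectors hold entrywise. The unit vectors are $\bm e_i$, and $\bm e$ is their sum. The vector $\x_I$ agrees with $\x$ on $I$ and is zero elsewhere. We write $s^+=\max(s,0)$ and $s^-=(-s)^+$. Logarithms are natural unless a base is shown, and constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We fix $\eps\in(0,1]$ and put $\beta=\eps/10$.

\section{Background}\label{sec:back}

In this section, we state the control problem, collect its basic properties and define the closed-loop behavior of a tree.

\subsection{Optimal Control of MFQNETs}

There are $n\ge2$ classes and $m\le n$ servers. Class $i$ has server $s(i)$, service rate $\mu_i>0$, external arrival rate $\lambda_i\ge0$ and holding cost $c_i>0$. Served fluid joins a fixed next class or leaves, and all fluid leaves after finitely many services. Column $i$ of the matrix $\bm A$ is $\mu_i(\bm e_j-\bm e_i)$ if the next class is $j$, and $-\mu_i\bm e_i$ if the fluid leaves. The matrix $\bm D$ is the server--class incidence matrix. The load $\rho$ is the largest entry of $-\bm D\bm A^{-1}\bm\lambda$, and we assume $\rho<1$.

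An absolutely continuous path is a \emph{feasible trajectory} if
\[
\x(t)\ge\bm0,\qquad \dot\x(t)=\bm A\bu(t)+\bm\lambda,\qquad \bu(t)\in\mathcal U=\{\bu\ge\bm0:\bm D\bu\le\bm e\}.
\]
We write $h(\x)=\bc^\top\x$. The \emph{cost} of a trajectory is $\int_0^\infty h(\x(t))\,dt$, and $V(\x)$ is the least cost of a feasible trajectory from $\x$. The minimum is attained, by the Arzel\`a--Ascoli theorem and Fatou's lemma. We put $R=\sqrt V$ and
\[
v_-=\frac1{2n\,c_{\max}\mu_{\max}},\qquad v_+=\frac{n}{2c_{\min}\mu_{\min}(1-\rho)},\qquad \kappa=\frac{v_+}{v_-}=\frac{n^2c_{\max}\mu_{\max}}{c_{\min}\mu_{\min}(1-\rho)}.
\]

\subsection{Properties of the Value Function}

The next lemma is standard. See \citet{bauerle02} for convexity and scaling.

\begin{lemma}\label{le:basic}
\textbf{(a)} $V$ is convex and nondecreasing, $V(a\x)=a^2V(\x)$ for $a\ge0$, and $R(\x+\y)\le R(\x)+R(\y)$.
\textbf{(b)} $v_-h(\x)^2\le V(\x)\le v_+h(\x)^2$. Moreover, some feasible trajectory that moves to the origin at constant velocity costs at most $v_+h(\x)^2$.
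\end{lemma}

\begin{proof}
Averages of feasible trajectories are feasible, and so is $t\mapsto a\x(t/a)$ for $a>0$. This gives convexity and scaling. Hence $R$ is homogeneous with convex sublevel sets, so it is subadditive. From a smaller initial state, apply the same control and omit service that an empty buffer cannot support. By induction along the routes, every inflow rate and every buffer content is then no larger than before. This gives monotonicity.

Since $x_i(t)\ge x_i-\mu_it$, we have $V(\x)\ge\sum_ic_ix_i^2/(2\mu_i)\ge v_-h(\x)^2$. Let $\tau=2v_+h(\x)$. The velocity $-\x/\tau$ uses at most $\rho+n\|\x\|_1/(\mu_{\min}\tau)\le1$ of each server, and its cost is $\tau h(\x)/2$.
\end{proof}

We extend $V$ to a finite convex function on $\mathbb R^n$ by $V(\x)=V(\x^+)$.

\subsection{Tree Policies}

A \emph{tree policy} is a finite binary tree whose splits have the form $\bm a^\top\x\le0$. A split is \emph{pairwise} if $\bm a$ has at most two nonzero entries. Each leaf $l$ carries a rule $\bm\pi_l(\x)=\bm G_l\x/h(\x)$ that belongs to $\mathcal U$ at all nonzero states reaching the leaf. If every rule is constant, the tree is a \emph{classification tree}, as in \citet{bk}. In general we speak of \emph{linear leaves}, as in the regression trees of \citet{bd}.

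Let $C_l$ be the closure of the set of states reaching leaf $l$. Near a split, the controller may alternate between leaves, so the possible velocities at $\x\ne\bm0$ form the set
\[
F(\x)=\operatorname{conv}\{\bm A\bm\pi_l(\x)+\bm\lambda:\ \x\in C_l\}.
\]
A \emph{closed-loop trajectory} is a feasible trajectory with $\dot\x(t)\in F(\x(t))$ for almost every $t$ at which $\x(t)\ne\bm0$. This is Krasovskii's notion of solution. It includes sliding motions and the limits of feasible discrete-time executions as the step tends to zero.

A tree is \emph{$\eps$-optimal} if, from every state $\x_0$, a closed-loop trajectory exists, and every such trajectory empties the network in finite time at cost at most $(1+\eps)V(\x_0)$. A classification tree \emph{tolerates relative error $\gamma$} if this remains true when each $C_l$ is enlarged to
\[
\{\x:\ \tilde\x\le\x\le(1+\gamma)\tilde\x\ \text{ for some }\tilde\x\in C_l\}.
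\]
Here $\tilde\x$ is the measured state. Since the tree is invariant under scaling, this also covers relative errors of either sign and of size $\gamma/3$, when $\gamma\le1$.

\section{Decision Trees for the Closed-Loop Control of MFQNETs}\label{sec:main}

In this section, we first give a local condition for $\eps$-optimality, and then build a tree that satisfies it. We next show that optimal controls are unsafe labels. Finally, we treat stochastic and robust networks.

\subsection{Theoretical Results}

Rounding the state creates an error proportional to $V$, whereas optimal control reduces $V$ only at rate $h$. Errors cannot be charged to elapsed time without a dependence on $\kappa$. We charge them to the relative decrease of $h$ instead.

By Lemma~\ref{le:basic}, the ratio $h/R$ takes values in $J=[v_+^{-1/2},v_-^{-1/2}]$. A \emph{budget} is a continuous function $w:J\to[0,\beta]$ with $\int_Jw(s)\,ds/s\le\beta$. A velocity $\bv$ is \emph{certified} at $\x\ne\bm0$ if, for some $\Delta>0$, the point $\y=\x+\Delta\bv$ satisfies $\y\ge\bm0$, $h(\y)<h(\x)$ and
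\begin{equation}\label{eq:cert}
\frac{V(\y)+(1-\beta)\Delta h(\x)-V(\x)}{V(\x)}\ \le\ w\!\left(\frac{h(\x)}{R(\x)}\right)\frac{h(\x)-h(\y)}{h(\x)}.
\end{equation}
We call the left side the \emph{excess} and the last fraction the \emph{drop}. The condition is unchanged when $\x$ and $\Delta$ are scaled together.

\begin{proposition}\label{pr:cert}
Fix a budget $w$. Suppose that $\bm A\bm\pi_l(\x)+\bm\lambda$ is certified at $\x$ for every leaf $l$ and every nonzero $\x\in C_l$. Then the tree is $\eps$-optimal. Moreover, there is $g>0$ such that, for all $\x\ne\bm0$ and $\bv\in F(\x)$,
\begin{equation}\label{eq:inward}
\bc^\top\bv\le-g,\qquad\text{and}\qquad v_i\ge0\ \text{ whenever }x_i=0.
\end{equation}
\end{proposition}

\begin{proof}
A certified velocity has $\bc^\top\bv<0$, and $v_i\ge0$ when $x_i=0$. There are finitely many rules, each continuous on the compact set $C_l\cap\{h=1\}$. This proves \eqref{eq:inward}. Away from the origin, $F$ is bounded and upper semicontinuous, and its values are compact convex subsets of the tangent cone of the orthant. The viability theorem \citep[Chapter~4]{ac} therefore gives a closed-loop trajectory from every state. By \eqref{eq:inward}, every closed-loop trajectory reaches the origin by time $h(\x_0)/g$ and stays there.

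Let $\bp$ be a subgradient of $V$ at $\x\neq\bm0$, and write $w=w(h(\x)/R(\x))$. For a certified $\bv$, convexity and \eqref{eq:cert} give
\[
\bp^\top\bv\le\frac{V(\y)-V(\x)}{\Delta}\le-(1-\beta)h(\x)-wV(\x)\frac{\bc^\top\bv}{h(\x)}.
\]
The inequality between the outer terms is affine in $\bv$, so it holds on all of $F(\x)$. Along a closed-loop trajectory, $V(\x(t))$ is absolutely continuous. Wherever it and $\x(t)$ are differentiable, the subgradient inequality on both sides of $t$ gives $\dot V=\bp^\top\dot\x$. Thus $\dot V\le-(1-\beta)h-wV\dot h/h$ almost everywhere before the network empties.

Define $W(s)=\int_{\min J}^sw(r)\,dr/r\in[0,\beta]$ and $\Phi=Ve^{W(h/R)}$. Since $\dot h\le0$,
\[
e^{-W}\dot\Phi=\Big(1-\frac w2\Big)\dot V+wV\frac{\dot h}h
\le-\Big(1-\frac w2\Big)(1-\beta)h+\frac{w^2}2V\frac{\dot h}h
\le-\Big(1-\frac\beta2\Big)(1-\beta)h.
\]
As $e^W\ge1$, the last expression also bounds $\dot\Phi$. Integrating shows that the cost is at most $e^\beta V(\x_0)/((1-\beta/2)(1-\beta))\le(1+\eps)V(\x_0)$.
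\end{proof}

\subsection{Algorithm}

For a state $\z\ne\bm0$, take an optimal trajectory from $\z$ with control $\bu^*$. Let $\Delta(\z)$ be the first time at which $h$ falls to $(1-\beta/2)h(\z)$. The \emph{averaged label} of $\z$ is
\[
\bar\bu(\z)=\frac1{\Delta(\z)}\int_0^{\Delta(\z)}\bu^*(t)\,dt\ \in\ \mathcal U.
\]
Averaging over time intervals underlies the discretization of \citet{fs}. Here the average is used as stationary feedback, and it may be replaced by another label at any instant.

Algorithm~\ref{alg} rounds the state down to a multiple of a training state and returns the averaged label. Its parameters are $\nu_i=R(\bm e_i)$ and
\[
\eta=\frac{\beta^3}{64n^3},\qquad Z=\frac{1024n^4}{\beta^4},\qquad\gamma=\frac{\eta\beta}{48n^2},\qquad b_{ij}=\min\Big\{\frac{Z\nu_j}{\nu_i},\frac{c_j}{c_i}\Big\}.
\]
We let $G$ be the least power of two with $G\ge nZ/\gamma$. All labels are computed offline.

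\begin{algorithm}[ht]
\caption{The pairwise tree, evaluated at a measured state $\tilde\x\ne\bm0$.}\label{alg}
\textbf{1. Reference class.} Find $j$ that maximizes $c_j\tilde x_j$.

\textbf{2. Light leaves.} If $\nu_i\tilde x_i>Z\nu_j\tilde x_j$ for some $i$, set $\z=\bm e_j$ and return $\bar\bu(\z)$.

\textbf{3. Grid leaves.} Otherwise $\tilde x_i\le b_{ij}\tilde x_j$ for all $i$. For each $i\ne j$, use binary search to find $k_i\in\{0,\dots,G-1\}$ with $k_ib_{ij}/G\le\tilde x_i/\tilde x_j\le(k_i+1)b_{ij}/G$. Set $z_j=1$ and $z_i=k_ib_{ij}/G$, and return $\bar\bu(\z)$.
\end{algorithm}

We can now state the first main result. The interval $J$ can be arbitrarily long on a logarithmic scale. The key to the proof is that the budget can be concentrated near the $n$ points $c_i/\nu_i$.

\begin{theorem}\label{th:main}
For every MFQNET with $\bc>\bm0$ and $\rho<1$, Algorithm~\ref{alg} is an $\eps$-optimal classification tree with pairwise splits and depth $O(n\log(n/\eps))$. It tolerates relative error $\gamma=\Omega(\eps^4/n^5)$, and it is built from $(n/\eps)^{O(n)}$ solved instances.
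\end{theorem}

\begin{proof}
Every test compares two queues. The depth is at most $(n-1)(2+\log_2G)$, and there are at most $nG^{n-1}$ training states, including the unit vectors. It remains to check the hypothesis of Proposition~\ref{pr:cert}, whose proof also applies to the enlarged sets $C_l$. Define
\[
\omega(r)=\eta\min\{Zr/n,\ 1,\ n/r\},\qquad w(s)=\sum_{i=1}^n\omega(s\nu_i/c_i).
\]
Then $w\le n\eta\le\beta$ and $\int_0^\infty w(s)\,ds/s=n\eta(2+\log Z)\le2n\eta\sqrt Z=\beta$. So $w$ is a budget.

Let $\tilde\x\ne\bm0$ lie in the closure of a leaf, and let $\tilde\x\le\x\le(1+\gamma)\tilde\x$. We write $h,R,V$ for their values at $\x$, and put
\[
\xi=\frac{\nu_j\tilde x_j}R\le1,\qquad r=\frac{h\nu_j}{Rc_j}=\xi\,\frac h{c_j\tilde x_j}\in[\xi,2n\xi].
\]
Note that $w(h/R)\ge\omega(r)$. Let $\hat\x=\tilde x_j\z$ and $\bd=\x-\hat\x\ge\bm0$. Scaling the optimal trajectory from $\z$ gives an optimal trajectory from $\hat\x$. Let $\hat\y$ be its state at time $\Delta=\tilde x_j\Delta(\z)$. The velocity of the leaf is $\bv=(\hat\y-\hat\x)/\Delta$. Hence $\y=\x+\Delta\bv=\bd+\hat\y\ge\bm0$, and
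\begin{equation}\label{eq:chord}
h(\y)=h-\frac\beta2h(\hat\x),\qquad V(\hat\y)+\Big(1-\frac\beta2\Big)\Delta h(\hat\x)\le V(\hat\x)\le V.
\end{equation}

\emph{Light leaves.} Here $\xi\le1/Z$, so $r\le2n/Z\le1$ and $\omega(r)\ge\eta Zr/(2n)=8r/\beta$. We have $V(\hat\x)=\xi^2V$ and $h(\hat\x)=\xi h/r$. By \eqref{eq:chord}, the drop is $\beta\xi/(2r)$ and $(1-\beta)\Delta h\le\xi rV$. Also $R(\y)\le R(\bd)+R(\hat\y)\le(1+\xi)R$. The excess is therefore at most $2\xi+\xi^2+\xi r\le4\xi$. The right side of \eqref{eq:cert} is at least $(8r/\beta)\cdot\beta\xi/(2r)=4\xi$.

\emph{Grid leaves.} Here $R\le2\sum_i\nu_i\tilde x_i\le2nZ\nu_j\tilde x_j$. Thus $1/(2nZ)\le r\le2n$ and $\omega(r)\ge\eta/(2n^2)$. We have $\x-\tilde\x\le\gamma\x$ and $0\le\tilde x_i-\hat x_i\le b_{ij}\tilde x_j/G$. Lemma~\ref{le:basic} and the choice of $G$ give $R(\bd)\le2\gamma R$ and $h(\bd)\le2\gamma h$. By \eqref{eq:chord}, the drop is at least $\beta/4$ and $V(\hat\y)+(1-\beta)\Delta h\le V$. Finally,
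\[
V(\y)\le(R(\hat\y)+2\gamma R)^2\le V(\hat\y)+6\gamma V.
\]
The excess is at most $6\gamma=(\eta/(2n^2))(\beta/4)$, which proves \eqref{eq:cert}.
\end{proof}

\subsection{Example}

We now show what can happen without averaging. A \emph{face} of the state space is the set of states with a given set of nonempty classes, equipped with its own Lebesgue measure. To \emph{execute a policy with step $\tau$} is to evaluate it at the multiples of $\tau$ and hold its control in between.

\begin{theorem}\label{th:bad}
For every $k\ge2$, there are a feedforward MFQNET with $n=2k+1$ classes and $\rho<1$, a face $S$ and a nonempty open subset $S_0$ of $S$ with the following property. Let a policy return an optimal control at almost every state of $S$, and let $0<\tau\le1/10$. For almost every $\x_0\in S_0$, its execution with step $\tau$ costs at least $k^2V(\x_0)/2$. This holds whatever feasible control is used after the state leaves $S$.
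\end{theorem}

\begin{proof}
The servers are $0,1,\dots,k$. Server $i\ge1$ has two classes $a_i$ and $b_i$, both with service rate 1. Server 0 has one class $o$ with service rate $k+1$. The routes are $a_i\to o$ and $b_1\to\dots\to b_k\to o$, after which fluid leaves. Only $b_1$ has external arrivals, at rate $\rho$. With $\delta=1/(2k)$, the holding costs are $1$ for $b_1$, $3$ for $b_2,\dots,b_k$, $2-\delta$ for each $a_i$, and $2$ for $o$.

Let $S$ be the face on which exactly $b_2,\dots,b_k$ are empty. Write $x_i,y,z$ for the contents of $a_i,b_1,o$, and put $T=\max_ix_i$ and $X=\sum_ix_i$. Let $\Omega\subset S$ be defined by
\[
z>(k+1)T,\qquad\frac{y+\rho T}{1-\rho}>2z+X.
\]

\emph{The optimal control.} We claim that, at a state of $\Omega$ with $x_1>\max_{j\ne1}x_j$, every optimal solution initially serves $a_1$ and $o$ at full rate and serves nothing else. The argument is the same when another $x_i$ is the unique maximum.

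Consider the following candidate. Server $i\ge1$ idles until $T-x_i$ and serves $a_i$ until $T$. The classes $b_i$ are then served at rate 1 until $b_1$ empties, and at rate $\rho$ afterwards. Server 0 works whenever it can. Classes $o$ and $b_1$ empty at times
\[
T_o=T+\frac{z+X-(k+1)T}k,\qquad T_b=T+\frac{y+\rho T}{1-\rho},
\]
where $T<T_o<T_b$. Define $p_o(t)=2(T_o-t)^+$, $p_{b_1}(t)=(T_b-t)^+$ and $\psi=p_{b_1}-p_o$. The function $\psi$ has slope $1$ on $[0,T_o]$ and slope $-1$ on $[T_o,T_b]$. The definition of $\Omega$ gives $\psi(T)>\delta X$.

Define server prices $q_0=(k+1)p_o$ and, on $[0,T]$,
\[
q_1(t)=\psi(T)-\delta X+\delta t,\qquad q_j(t)=\delta(t-T+x_j)^+\quad(j\ge2).
\]
For $i\ge1$, continue $q_i$ with slope $1/k$ on $[T,T_o]$, and as $q_i(T_o)\psi(t)/\psi(T_o)$ afterwards. Then $\sum_{i\ge1}q_i=\psi$ from time $T$ on. Before $T$ this sum exceeds $\psi$, because its slope is at most $1/2$. Put $p_{b_i}=p_o+\sum_{l\ge i}q_l$ for $i\ge2$. Put $p_{a_i}=p_o+q_i$, except that $p_{a_j}=p_o+\delta(t-T+x_j)$ for $j\ge2$ and $t<T-x_j$.

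Integration by parts shows that the cost of any feasible trajectory equals a constant plus
\[
\int_0^\infty\Big[(\bc+\dot\bp)^\top\x+(\bm D^\top\bq+\bm A^\top\bp)^\top\bu+\bq^\top(\bm e-\bm D\bu)\Big]dt.
\]
The vectors $\bq$ and $\bm D^\top\bq+\bm A^\top\bp$ are nonnegative by construction. So is $\bc+\dot\bp$. Indeed, $p_{a_i}$ has slope $-2+\delta$ before $T$, slope $-2+1/k$ on $[T,T_o]$ and slope at least $-1$ afterwards, while $p_{b_i}$ has slope at least $-2$ for $i\ge2$. All three terms vanish for the candidate. It is therefore optimal, and the terms vanish for every optimal solution.

In an optimal solution, the first term keeps $b_2,\dots,b_k$ empty. The second forbids serving $b_1$ before $T$, or $a_j$ before $T-x_j$. The third keeps servers 0 and 1 busy before $T$. This proves the claim.

\emph{The execution.} Define $S_0$ by $1<x_i<1.1$, $0<y<0.1$ and $0<z-k^2-2k-2<1$. Suppose that up to a review time $t\le0.9k$, every step has served only $o$ and the largest $a_i$. Then $X$ has fallen at rate 1 and $z$ at rate $k$. Hence $T>0.1\ge\tau$ and $z>2(k+1)$, and no $a_i$ has emptied. If $\rho$ is close enough to 1, depending only on $k$, the state is still in $\Omega$.

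The states with tied $x_i$ and the states at which the policy errs form a null set. The states considered above are among finitely many fixed translates of $\x_0$, so almost every $\x_0$ avoids this null set. By induction, $b_1$ is not served before time $0.9k$, when it holds at least $0.9\rho k$. It can drain at rate at most $1-\rho$, so the cost is at least $(0.9\rho k)^2/(2(1-\rho))$.

The candidate costs at most $1.2^2/(2(1-\rho))$ plus a quantity depending only on $k$. Since $(0.9/1.2)^2>1/2$, the theorem follows for $\rho$ close to 1.
\end{proof}

The optimal solution runs the servers in parallel once their queues are tied. These states have probability zero, so a test on random states of the face never sees them. The executed policy makes the servers take turns instead. Theorem~\ref{th:bad} applies even to an exactly optimal policy, whereas Theorem~\ref{th:main} covers every sliding motion of its tree.

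\subsection{Stochastic and Robust Networks}

Let $\bm Q(t)$ be the Markov chain in which class $i$ jobs arrive at rate $\lambda_i$ and complete service at rate $\mu_i\pi_i(\bm Q)1\{Q_i>0\}$. Here $\bm\pi$ is the output of the tree. Effort assigned to an empty buffer is lost.

\begin{corollary}\label{co:stoch}
Suppose that a tree satisfies the hypothesis of Proposition~\ref{pr:cert}. Then $\bm Q$ reaches $\bm0$ in finite expected time from every state. If the deterministic initial states satisfy $\bm Q^N(0)/N\to\x_0$, then for every $T>0$,
\[
\limsup_{N\to\infty}\frac1{N^2}\,\mathbb E\int_0^{NT}\bc^\top\bm Q^N(t)\,dt\le(1+\eps)V(\x_0).
\]
\end{corollary}

\begin{proof}
Construct the chains from common Poisson processes by random time changes. By the strong law, almost surely every subsequence of $\bm Q^N(Nt)/N$ has a further subsequence converging locally uniformly to a Lipschitz path $\x(t)$. We may also assume that the assigned velocities and the lost service rates converge weakly, to $\bv(t)$ and $\bm r(t)\ge\bm0$. For almost every $t$ with $\x(t)\ne\bm0$, upper semicontinuity and convexity give $\bv(t)\in F(\x(t))$. Moreover, $r_i=0$ when $x_i>0$, and
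\[
\dot x_i=v_i+r_i-\sum_{j\to i}r_j.
\]
We show that $\bm r=\bm0$ at these times by induction along the routes. If $x_i=0$, then $\dot x_i=0$. The induction hypothesis and \eqref{eq:inward} give $r_i=-v_i\le0$. Thus every limit is a closed-loop trajectory.

The number of jobs is at most the initial number plus the arrivals, which gives uniform integrability. The cost bound now follows from Proposition~\ref{pr:cert}. With $T_0=c_{\max}/g$, we also obtain
\[
\mathbb E_{\bq}\|\bm Q(T_0\|\bq\|_1)\|_1/\|\bq\|_1\to0\qquad\text{as }\|\bq\|_1\to\infty.
\]
This condition implies that the expected return times to a large finite set are finite \citep[Theorem~3.1 and its proof]{dai}. By \eqref{eq:inward}, some nonempty class is served in every nonzero state. Hence $\bm0$ is accessible from every state, and the first assertion follows.
\end{proof}

Under any policy, the expected scaled queue lengths form a feasible trajectory. This is why $V$ is the appropriate benchmark.

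In the robust MFQNETs of \citet{bnp}, the control is the vector of processing rates. It must respect the capacities for all service times in an uncertainty set.

\begin{corollary}
Theorem~\ref{th:main} holds for robust MFQNETs with $\bc>\bm0$ and worst-case load below one.
\end{corollary}

\begin{proof}
The feasible rates form a polytope that is closed under decreasing entries toward zero. Hence Lemma~\ref{le:basic} holds with other positive constants $v_\pm$. The proofs of Proposition~\ref{pr:cert} and Theorem~\ref{th:main} do not use the values of these constants.
\end{proof}

\section{Depth and the Number of Servers}\label{sec:servers}

Algorithm~\ref{alg} tests every queue. In this section, we show that the number of tests can be nearly independent of $n$ when leaves are linear, and that linear dependence on $m$ is necessary.

\subsection{Upper Bound}

We put $L=1+\log\kappa$ and, in this subsection, $\eta=\beta^2/(40L)$. We normalize the state so that $h(\x)=1$. Every affine test of $\x$ is then a split through the origin. We describe trees as adaptive procedures. Any computation that depends only on the network and on earlier answers takes place offline.

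The first lemma shows that the solution for one state can be reused at another state after a small number of tests.

\begin{lemma}\label{le:plan}
For every state $\y\ne\bm0$, there are $M=O(m\eta^{-1}\log(\kappa/\eta))$ vectors $\bl_r\ge\bm0$ and a continuous nonincreasing function $H\ge0$ with $\int_0^\infty H\le(1+2\eta)V(\y)$ such that the following holds. Let $\x'\ge\bm0$ be supported in the support of $\y$, with $\bl_r^\top\x'\le\bl_r^\top\y$ for all $r$. Then there is a feasible trajectory from $\x'$ along which $h\le H(t)$ at every time $t$. The trajectory depends affinely on $\x'$.
\end{lemma}

\begin{proof}
Let $K=\lceil\log(\kappa/\eta)/\log(1+\eta)\rceil$. For $0\le k\le K$, let $t_k$ be the first time at which an optimal trajectory from $\y$ has $h=(1+\eta)^{-k}h(\y)$. Interpolate linearly between these times. This is feasible and multiplies the cost up to $t_K$ by at most $1+\eta$. Then move to the origin as in Lemma~\ref{le:basic}(b), at cost at most $v_+(\eta h(\y)/\kappa)^2\le\eta V(\y)$. Let $H(t)$ be the value of $h$ along this trajectory, which has $K+1$ periods.

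We split the fluid by its origin, which is either an initial buffer or the external arrivals. In each period, consider the classes in the order of the routes. The amount served at a class is at most the amount available, namely its starting content plus its inflow during the period. Divide the service among the origins in proportion to their available amounts, and use constant rates within the period. Each origin then has a nonnegative piecewise linear path. The trajectory thus has the form $\z^0(t)+\sum_iy_i\z^i(t)$, where $\z^0$ carries the arrivals and $\z^i(0)=\bm e_i$ for $y_i>0$.

From $\x'$, use $\z^0(t)+\sum_ix_i'\z^i(t)$. The effort of each server in each period is a constant plus a nonnegative linear form in $\x'$. So is the value of $h$ at each breakpoint. Let the $\bl_r$ be these forms, with zero entries outside the support of $\y$. There are at most $(m+1)(K+2)$ of them. The assumed inequalities imply the capacity constraints and the bound $h\le H$.
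\end{proof}

The next lemma finds a state $\y$ whose solution can be reused for most of $\x$. Its entropy argument follows the method of \citet{hr} for answering linear queries.

\begin{lemma}\label{le:trim}
Let $\ba>\bm0$, $\bar V>0$ and $\sigma>0$ be given, with $\sigma\le\ba^\top\x\le(1+\eta)\sigma$. There is a procedure with $m(L/\eta)^{O(1)}$ splits that either fails or returns a state $\y$ and a subset $I$ of its support such that
\[
V(\y)\le\bar V,\qquad\bl_r^\top\x_I\le(1+\eta)^2\bl_r^\top\y\ \text{ for all }r,\qquad\sum_{i\notin I}\alpha_ix_i\le\eta\,\ba^\top\x.
\]
Here the $\bl_r$ are those of Lemma~\ref{le:plan} for $\y$. The procedure does not fail if $V(\x)\le\bar V$.
\end{lemma}

\begin{proof}
Identify a probability vector $\bq$ with the state $(\sigma q_i/\alpha_i)_i$. The unknown vector $p_i=\alpha_ix_i/\ba^\top\x$ corresponds to a state $\tilde\x$ with $\x/(1+\eta)\le\tilde\x\le\x$. Every affine test of $\bp$ is a split. Put
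\[
B=\lceil4\eta^{-1}\log(2M)\rceil,\qquad\Lambda=2B/\eta,\qquad\theta=\eta/(2\Lambda).
\]

We maintain a compact convex set $\mathcal Q$ of probability vectors. Initially it consists of those whose states have value at most $\bar V$. If $\mathcal Q$ is empty, the procedure fails. Otherwise, let $\bq$ maximize entropy on $\mathcal Q$ and let $\y$ be its state.

To \emph{check} a vector $\bm\phi\in[0,1]^n$ is to test whether $\bm\phi^\top\bp\le\bm\phi^\top\bq+\theta$. If this is false, we intersect $\mathcal Q$ with $\{\bq':\bm\phi^\top\bq'\ge\bm\phi^\top\bq+\theta\}$ and restart. When $V(\x)\le\bar V$, the vector $\bp$ stays in $\mathcal Q$, so the procedure does not fail. For $\bq'\in\mathcal Q$, the entropy of $\bq$ exceeds that of $\bq'$ by at least the relative entropy of $\bq'$ with respect to $\bq$ \citep{csiszar}. By Pinsker's inequality, each restart therefore empties $\mathcal Q$ or lowers the maximum entropy by at least $2\theta^2$. There are at most $1+\log n/(2\theta^2)$ restarts.

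Between restarts, we begin with $I$ equal to the support of $\y$ and repeat the following round. Use $M$ splits to find
\[
O=\{r:\ \bl_r^\top\tilde\x_I>(1+\eta)\bl_r^\top\y\}.
\]
If $O$ is empty, end the rounds. Otherwise $\bl_r^\top\y>0$ for $r\in O$, and we define
\[
s_i=\frac\sigma{\alpha_i|O|}\sum_{r\in O}\frac{\ell_{ri}}{\bl_r^\top\y},\qquad\text{so that}\qquad\sum_iq_is_i=1.
\]
Remove from $I$ all classes with $s_i>\Lambda$. Their $\bq$-mass is at most $1/\Lambda$. Then check $\phi_i=\min(s_i/\Lambda,1)$. If there is no restart, the new set $I$ satisfies
\[
\frac1{|O|}\sum_{r\in O}\frac{\bl_r^\top\tilde\x_I}{\bl_r^\top\y}=\sum_{i\in I}p_is_i\le1+\Lambda\theta=1+\frac\eta2.
\]
No new index enters $O$ when $I$ shrinks. By Markov's inequality, $|O|$ is multiplied by at most $(1+\eta/2)/(1+\eta)\le1-\eta/4$. Thus $O$ is empty after at most $B$ rounds, and the removed $\bq$-mass is at most $B/\Lambda=\eta/2$.

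Finally, check the indicator of the complement of $I$. If there is no restart, the $\bp$-mass of this complement is at most $\eta/2+\theta\le\eta$, and we return $(\y,I)$. At most $(B+1)(M+1)$ splits occur between restarts. Since $m\le n\le\kappa$, the total is as stated.
\end{proof}

The omitted classes have small weight, but they may still contribute much to $V$. To prove the second main result, we repeat Lemma~\ref{le:trim} with the reweighting idea of \citet{clarkson}.

\begin{theorem}\label{th:servers}
Every MFQNET with $\bc>\bm0$ and $\rho<1$ has an $\eps$-optimal tree with linear leaves and depth $m((1+\log\kappa)/\eps)^{O(1)}$. This tree satisfies the hypothesis of Proposition~\ref{pr:cert}, and hence the conclusions of Corollary~\ref{co:stoch}.
\end{theorem}

\begin{proof}
Let $N=\lceil\eta^{-1}\log(n\kappa/\eta)\rceil$. For a given $\bar V$, start with $\ba=\bc$ and apply Lemma~\ref{le:trim} a total of $N$ times. After call $k$ returns $(\y^k,I_k)$, double $\alpha_i$ for each $i\notin I_k$. We always have $1\le\ba^\top\x\le(1+\eta)^N$, so at most $N$ splits find a suitable $\sigma$ before each call.

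Try $\bar V=v_-,(1+\eta)v_-,(1+\eta)^2v_-,\dots$ until none of the $N$ calls fails. This happens at the latest when $\bar V\ge V(\x)$. Hence there are $O(L/\eta)$ trials, the last one has $\bar V\le(1+\eta)V(\x)$, and the depth is as claimed. The resulting leaf determines the pairs $(\y^k,I_k)$. We now define its rule.

Suppose that class $i$ is omitted $N_i$ times. Then $2^{N_i}c_ix_i\le(1+\eta)^N$. If $c_ix_i\ge\eta/(n\kappa)$, this gives $N_i\le3\eta N$. The remaining classes together have $h\le\eta/\kappa$, and so $R\le\eta R(\x)$ by Lemma~\ref{le:basic}(b). Put
\[
\hat\x=\frac1N\sum_{k=1}^N\frac{\x_{I_k}}{(1+\eta)^2},\qquad\bd=\x-\hat\x\ge\bm0.
\]
Classes of the first kind have $d_i\le5\eta x_i$. Therefore $R(\bd)\le6\eta R(\x)$ and $h(\bd)\le6\eta$.

Apply Lemma~\ref{le:plan} to each $\x_{I_k}/(1+\eta)^2$, and average the trajectories and the functions $H$. We obtain a feasible trajectory $\hat\x(t)$ from $\hat\x$ that is affine in $\x$ on the leaf. It satisfies $h(\hat\x(t))\le H(t)$, where $H$ depends only on the leaf and
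\[
\int_0^\infty H\le(1+2\eta)\bar V\le(1+4\eta)V(\x).
\]
Since $H(0)\ge1-6\eta>1-\beta$, there is $\Delta>0$ with $H(\Delta)=1-\beta$. The rule of the leaf is the average control of $\hat\x(t)$ on $[0,\Delta]$. It belongs to $\mathcal U$ and is affine in the normalized state, so it has the form $\bm G_l\x/h(\x)$.

Its velocity leads from $\x$ to $\y=\bd+\hat\x(\Delta)\ge\bm0$ in time $\Delta$. The drop is at least $\beta-6\eta\ge\beta/2$. Also,
\[
V(\hat\x(\Delta))\le\int_\Delta^\infty H\le(1+4\eta)V(\x)-(1-\beta)\Delta,
\]
and $V(\y)\le(R(\hat\x(\Delta))+6\eta R(\x))^2\le V(\hat\x(\Delta))+16\eta V(\x)$. The excess is at most $20\eta=(\beta/L)(\beta/2)$. These bounds extend to the closure of the leaf by continuity. The constant $w=\beta/L$ is a budget, because $\int_Jds/s=\frac12\log\kappa$. Hence every rule is certified.
\end{proof}

\subsection{Lower Bound}

The following theorem shows that, for a small fixed $\eps$, both depth bounds are optimal in the worst case up to their logarithmic factors.

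\begin{theorem}\label{th:lower}
There is $\eps_0>0$ such that, for every sufficiently large even $m$, some MFQNET with $n=m$ and $\kappa=4m^2$ has the following property. Every $\eps_0$-optimal tree, with constant or linear leaves, has $2^{\Omega(m)}$ leaves and depth $\Omega(m)$.
\end{theorem}

\begin{proof}
Take $k=m/2$ disjoint tandems without arrivals. In each, class 1 feeds class 2, each class has its own server, and $\mu_1=c_1=1$, $\mu_2=c_2=2$. For one tandem, let $s=2x_2-x_1$ and $V_1=x_1^2/2+x_2^2-(s^+)^2/8$. Direct differentiation gives
\[
h+\dot V_1=(1-u_1)s^-+\tfrac14u_1s^++(1-u_2)(4x_2-s^+)\ge0.
\]
Equality holds if server 1 idles exactly while $s>0$ and server 2 works whenever it can. So $V_1$ is the value function of a tandem, and $V$ is the sum of $k$ copies.

Choose the initial state of each tandem independently and uniformly from $(4,1)$, $(5,1)$, $(6,2)$ and $(2,2)$. The optimal values of $u_1$ are $1,1,1$ and $0$. Let $\bm Z\in\mathbb R^{3k}$ list the initial states and these controls. The four possible triples are affinely independent. Hence the covariance of $\bm Z$ is at least $\zeta^2$ times the identity, for an absolute constant $\zeta\in(0,1]$. Put $\tau=\zeta/10$ and $\eps_0=\tau^3/88$.

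Up to time $\tau$, each $s$ keeps its sign and $|s|\ge1$. Since $V(\x_0)\le22k$, an $\eps_0$-optimal closed-loop trajectory has a time $t\le\tau$ at which its $k$ upstream controls are within $88\eps_0k/\tau=\tau^2k$ of the listed controls in the $\ell^1$ norm. This distance is affine on $[0,1]^k$. So the same bound holds for the rule of some leaf $l$ with $\x(t)\in C_l$, and the Euclidean error of that rule is at most $\tau\sqrt k$.

The mean of $h(\x_0)$ is $\bar h=29k/4$. For large $k$, we have $|h(\x_0)-\bar h|\le\tau k$ with probability at least $1/2$. In that event $|h(\x(t))/\bar h-1|\le\tau$. Let $E_l\subset\mathbb R^{3k}$ be the graph of the upstream rows of $\bm G_l/\bar h$, a subspace of codimension $k$. Since $\|\x(t)-\x_0\|_2\le\tau\sqrt{5k}$, the point of $E_l$ above $\x(t)$ is within $5\tau\sqrt k=\zeta\sqrt k/2$ of $\bm Z$.

We bound the probability of this for a fixed leaf, following \citet{tv}. The distance $Y$ from $\bm Z$ to $E_l$ is a convex 1-Lipschitz function of $\bm Z$, and $\mathbb EY^2\ge\zeta^2k$. For such a function of independent blocks with diameters at most $d$, the convex distance inequality of \citet{talagrand} gives
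\[
\mathbb P(|Y-\operatorname{median}Y|\ge a)\le4e^{-a^2/(4d^2)}.
\]
Here $d\le5$. Thus the median is at least $\zeta\sqrt k-O(1)$, and $\mathbb P(Y\le\zeta\sqrt k/2)\le e^{-\Omega(k)}$. A union bound over the leaves completes the proof.
\end{proof}

All states used in this argument are strictly positive. The bound therefore also holds when a separate tree is allowed on each face.

\section{Conclusions}\label{sec:concl}

We proved that trees of near-linear depth control MFQNETs almost optimally in closed loop. With pairwise splits and constant labels, the depth bound depends only on the number of classes and the accuracy. With linear leaves, the depth is governed by the number of servers. Both constructions use time-averaged controls, whereas perfect prediction of the optimal control can give an arbitrarily poor cost ratio.

Our trees can have exponentially many leaves, which Theorem~\ref{th:lower} shows to be unavoidable in the worst case. We have not optimized constants or exponents, and we do not claim that a tree-fitting heuristic will find these trees. The stochastic cost bound is asymptotic, and its rate of convergence may depend on the load. We do not know whether Theorem~\ref{th:servers} holds with constant labels or without the dependence on $\kappa$.

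\end{document}
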